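# The Computational Price of Probabilistic Robustness: An Exact Threshold for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistically robust learning seeks a classifier that is correct on all but a $\rho$ fraction of the random perturbations of most inputs. It was proposed as a tractable middle ground between average-case and adversarial training. We determine what polynomial-time algorithms can guarantee for this objective in binary classification. Suppose that an algorithm is evaluated at tolerance $\tau$ and compared with the best classifier at tolerance $\rho$, where $0<\rho<\tau<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best achievable ratio of risks, in the worst case over data and efficiently accessible noise, is exactly

$$\alpha=\frac{\tau(1-\rho)}{\tau-\rho}.$$

The ratio is attained by a new convex variant of the conditional value-at-risk (CVaR), followed by a rescaling of the model's output. It is also attained, up to additive error, by an improper learner for every class that is efficiently agnostically learnable in the ordinary sense. Every smaller ratio is NP-hard under uniform additive noise on an explicit nonconvex set. For $\ell_\infty$ and $\ell_2$ balls, $\alpha$ is asymptotically optimal at small tolerances. When $\tau=\rho$, even a logarithmic approximation of the optimal value is NP-hard for $\ell_\infty$ balls.

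## 1 Introduction

Training on average-case perturbations is cheap but gives little protection, while training on worst-case perturbations is expensive and conservative. Robey, Chamon, Pappas and Hassani (2022) proposed *probabilistically robust learning* (PRL) as a compromise. An example counts as an error only when more than a $\rho$ fraction of its perturbations are misclassified. They asked three things of this framework: that it (i) interpolate between the two extremes, (ii) have an interpretable parameter, and (iii) be tractable.

The first two properties come from the definition. For the third, Robey et al. replaced the objective with a CVaR upper bound and left the search for tighter methods open. Minimizing an upper bound, however, need not come close to minimizing the objective. This raises the question of how much probabilistic robustness an efficient algorithm can actually deliver.

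We answer this question for binary classification, with matching upper and lower bounds. Our contributions are as follows.

- **A convex objective with a guarantee.** We add a deductible to CVaR. Minimizing the result and stretching the model's output about a random pivot approximates the PRL optimum within the factor $\alpha$ (Theorem 3.1).

- **An exact threshold.** On a training set, with no restriction on the classifier, the factor $\alpha$ is achievable in randomized polynomial time for efficiently accessible noise. For all rational $0<\rho<\tau<1/2$, every smaller factor is NP-hard for some such noise (Theorem 4.1).

- **Hardness for norm balls.** For fixed $\tau/\rho$, the threshold is asymptotically sharp for $\ell_\infty$ balls as $\rho\to0$, and for $\ell_2$ balls at inverse-polynomial $\rho$. Without slack, the $\ell_\infty$ problem is as hard as set cover at every rational $\rho\in(0,1/2)$, although its average- and worst-case versions are easy (Theorems 4.2 and 4.3).

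- **A reduction to ordinary learning.** Polynomially many calls to any standard agnostic learner give probabilistically robust risk $\alpha\cdot\mathrm{OPT}+\varepsilon$ on the population (Theorem 5.1).

## 2 Probabilistically robust learning

Examples $(x,y)$ are drawn from a distribution $\mathfrak D$ on $\mathbb R^d\times\{0,1\}$. The perturbed input is $z=x+\delta$ with $\delta\sim\mathfrak r$, and $\mu_x$ denotes its law. Some results allow an arbitrary *perturbation kernel* $x\mapsto\mu_x$. All of our NP-hardness results use additive noise.

A *soft classifier* is a measurable map $u$ into $[0,1]$, read as the probability of predicting $1$. It is *hard* if it takes values in $\{0,1\}$. Its loss is $\ell_u=|u(z)-y|$, and its *local error* at $(x,y)$ is $\mathbb E_{z\sim\mu_x}\ell_u$. An example *fails at level* $\rho$ if its local error exceeds $\rho$, and *passes* otherwise. For a class $\mathcal H$ of hard classifiers, PRL is the problem

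$$\mathrm{OPT}_{\mathcal H}(\rho)=\inf_{h\in\mathcal H}\mathrm{PR}(h;\rho),\qquad \mathrm{PR}(u;\rho)\triangleq\mathbb P_{(x,y)}\big[\mathbb E_{z\sim\mu_x}\ell_u>\rho\big].\tag{P-PRL}$$

We drop the subscript when $\mathcal H$ contains all hard classifiers. A *training set* is a multiset of $n$ examples with the uniform distribution.

We call $\mathfrak r$ *accessible* if it can be sampled in polynomial time and has a density that can be evaluated in polynomial time, with a known upper bound $2^{\mathrm{poly}(d)}$. Gaussians and uniform distributions on $\ell_2$ and $\ell_\infty$ balls are examples. For continuous noise, our running times count real arithmetic operations and random draws.

**Where CVaR training falls short.** Robey et al. minimize the expected CVaR of the loss. At tail mass $\rho$, this is (Rockafellar and Uryasev, 2000)

$$\min_{w}\ w+\frac{\mathbb E[\ell-w]_+}{\rho}.\tag{2.1}$$

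This objective charges for exactly the perturbations that (P-PRL) is allowed to ignore.

To see the effect, consider a kernel on two points $z_0,z_1$. A label-0 example of mass $1-q$ is sent to $z_1$ with probability $\rho$, and to $z_0$ otherwise. A label-1 example of mass $q<1/2$ is always sent to $z_1$. The classifier $h(z_i)=i$ shows that $\mathrm{OPT}(\rho)=0$. With the cross-entropy loss, (2.1) reduces to minimizing $-(1-q)\ln(1-u(z_1))-q\ln u(z_1)$. Hence $u(z_1)=q$, and the label-1 example fails at every level below $1/2$. The risk of CVaR training can therefore approach $1/2$ when the optimum is zero.

### 2.1 Competing with a stricter tolerance

Raman, Subedi and Tewari (2023) showed that VC classes need not be properly learnable under (P-PRL). They also introduced the relaxation that we study, in which the learner is evaluated at a level $\tau>\rho$. For VC classes, they proved that an exact empirical minimizer at level $\rho$ achieves $\mathrm{PR}(h;\tau)\le\mathrm{OPT}_{\mathcal H}(\rho)+\varepsilon$ from polynomially many samples. Any factor above one in front of $\mathrm{OPT}_{\mathcal H}(\rho)$ is thus a purely computational cost.

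### 2.2 Tractability near the average and worst case

On a training set with unrestricted classifiers, both extremes are easy. A density-weighted vote minimizes the average-case risk, and the worst-case problem reduces to bipartite matching (Bhagoji, Cullina and Mittal, 2019). Bungert et al. (2023) showed that replacing the threshold in (P-PRL) by a concave function, as CVaR does on hard classifiers, gives submodular functionals. This structure does not extend to the threshold itself.

For adversarial robustness, surrogate losses have been analyzed by Bao, Scott and Sugiyama (2020) and by Frank and Niles-Weed (2023). Reductions to standard learning were given by Feige, Mansour and Schapire (2015) and by Montasser, Hanneke and Srebro (2020).

In chance-constrained programming, CVaR is the classical convex approximation (Nemirovski and Shapiro, 2007). Jiang and Xie (2022) study improvements to it, and Xie and Ahmed (2020) give bicriteria algorithms for covering problems. Trade-offs in which two reciprocals sum to one are familiar from the filtering method of Lin and Vitter (1992). Problem (P-PRL) differs from these in having one chance constraint per example and minimizing the mass of violated constraints. We know of no earlier approximation or inapproximability ratio for it.

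## 3 CVaR with a deductible

Fix $0<\rho<\tau<1/2$ and write

$$C=\frac\tau\rho,\qquad\alpha=\alpha(\rho,\tau)=\frac{\tau(1-\rho)}{\tau-\rho}.$$

### 3.1 A convex objective and its rounding

For a random variable $\ell$ with values in $[0,1]$, define

$$\boxed{\ S(\ell)\triangleq\min_{w\ge0}\ \ w+\frac{\big[\,\mathbb E[\ell-w]_+-\rho(1-w)\,\big]_+}{\tau-\rho}\ }\tag{3.1}$$

and let $\mathcal S(u)=\mathbb E_{(x,y)}S(\ell_u)$, where the inner expectation is over $z\sim\mu_x$. The deductible $\rho(1-w)$ is the largest excess loss that a $\rho$ fraction of the perturbations can cause. Setting $\rho=0$ gives CVaR at tail mass $\tau$.

After training, we stretch the output by the factor $C$ about a pivot $\theta\in[0,1]$:

$$\varphi_\theta(s)=\mathrm{clip}\big(\theta+C(s-\theta)\big),\qquad\mathrm{clip}(s)=\min\{1,[s]_+\}.$$

**Theorem 3.1.** *For every data distribution and perturbation kernel, $\mathcal S$ is convex. If $\theta$ is uniform on $[0,1]$, every soft classifier $u$ satisfies*

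$$\mathbb E_\theta\,\mathrm{PR}(\varphi_\theta\circ u;\tau)\ \le\ \alpha\,\mathcal S(u)\ \le\ \alpha\,\mathrm{PR}(u;\rho).$$

The proof is in Appendix A. We draw two conclusions from this result.

First, the guarantee applies to any model class. An $\varepsilon$-minimizer of $\mathcal S$ over a class $\mathcal U$ has, after stretching, expected risk at most $\alpha(\inf_{\mathcal U}\mathrm{PR}(\cdot\,;\rho)+\varepsilon)$.

Second, the factor is determined by the odds ratio of the two tolerances:

$$\frac1\alpha+\frac{\rho/(1-\rho)}{\tau/(1-\tau)}=1.\tag{3.2}$$

Against a benchmark at $\rho=1\%$, it equals $1.98$ for $\tau=2\%$ and $1.1$ for $\tau=10\%$.

### 3.2 Extending to other losses

For a general loss $\mathcal L\ge0$, Robey et al. define $\mathrm{PR}(\cdot\,;\rho)$ as the expectation of the quantile $\inf\{t:\mathbb P[\mathcal L>t]\le\rho\}$. We let a predictor $u$ output a distribution $u_z$ over predictions and take this probability over both the perturbation and the prediction. With $A_{y,t}=\{\hat y:\mathcal L(\hat y,y)\le t\}$, the functional

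$$\bar{\mathcal S}(u)=\mathbb E_{(x,y)}\int_0^\infty S\big(1-u_z(A_{y,t})\big)\,dt$$

is convex in $u$.

**Proposition 3.2.** *Let $\mathcal L$ be the 0-1 loss on finitely many classes, or a loss on real predictions whose sublevel sets are intervals. There is an explicit map $\psi$ on distributions such that, for every $u$,*

$$\mathrm{PR}(\psi\circ u;\tau)\le\bar\alpha\,\bar{\mathcal S}(u)\le\bar\alpha\,\mathrm{PR}(u;\rho),\qquad\bar\alpha=\frac{2\tau-\rho}{\tau-\rho}\le2\alpha.$$

This covers multiclass classification and squared-loss regression. We do not claim that $\bar\alpha$ is optimal.

## 4 Computational limits of probabilistic robustness

We now show that $\alpha$ cannot be improved. In the problem $\mathrm{Gap}(\rho,\sigma,A)$, the input is a training set and a number $c\ge1/n$. The task is to distinguish between two cases:

- $\mathrm{OPT}(\rho)\le c$;
- every soft classifier $u$ has $\mathrm{PR}(u;\sigma)>Ac$.

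The lower bounds are proved in Appendix B.

### 4.1 The exact threshold

**Theorem 4.1.** *Fix rationals $0<\rho<\tau<1/2$.*

*(a) For accessible noise, there is a randomized polynomial-time algorithm that takes a training set and, with probability at least $0.99$, returns an efficiently evaluable hard classifier with $\mathrm{PR}(h;\tau)\le\alpha\,\mathrm{OPT}(\rho)$.*

*(b) For every $1\le A<\alpha$, there are $\sigma>\tau$ and an explicit sequence of sets $\Delta$ with accessible uniform distributions, under which $\mathrm{Gap}(\rho,\sigma,A)$ is NP-hard. Hence $\alpha$ cannot be replaced by $A$ in (a) unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Since the classifier is unrestricted, this hardness does not come from a parameterization, and larger models cannot remove it. It comes from deciding which examples to give up.

### 4.2 Uniform noise on norm balls

The sets in Theorem 4.1(b) are nonconvex and built for the reduction. The next two results treat the balls used by Robey et al. By scaling, their radius is immaterial.

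**Theorem 4.2.** *Fix a rational $C>1$ and $1\le A<C/(C-1)$. There are $C'>C$ and $\rho_0>0$ such that $\mathrm{Gap}(\rho,C'\rho,A)$ is NP-hard*

*(a) for uniform noise on an $\ell_\infty$ ball, at every fixed rational $\rho\in(0,\rho_0]$;*

*(b) for uniform noise on an $\ell_2$ ball, when $\rho\ge n^{-O(1)}$ is part of the input.*

Because $\alpha(\rho,C\rho)=(1-\rho)C/(C-1)$, these bounds match our algorithm as $\rho\to0$. Its running time is polynomial in $1/(\tau-\rho)$, so it is also efficient in the regime of (b).

**Theorem 4.3.** *There is $c_0>0$ such that, for every rational $\rho\in(0,1/2)$ and uniform noise on an $\ell_\infty$ ball, approximating $\mathrm{OPT}(\rho)$ on training sets within a factor $c_0\ln n$ is NP-hard.*

By contrast, $n\cdot\mathrm{OPT}(0)$ is the size of a minimum vertex cover in the bipartite graph joining overlapping balls of opposite labels. For unrestricted classifiers, relaxing the worst case thus turns an easy problem into a hard one.

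### 4.3 Limits of convex surrogates

For convex methods, the same barrier holds without a complexity assumption. A *convex surrogate* is a functional

$$F\mapsto\mathbb E_{(x,y)}\,\Phi_y\big(\text{law of }F(z),\ z\sim\mu_x\big)$$

that is convex in a score function $F$ with values in a convex set $\mathcal V$ of any dimension.

**Proposition 4.4.** *For $1\le A<\alpha$, there are a kernel and a data distribution on a finite space such that every convex surrogate has a minimizing sequence $(F_i)$ with $\mathrm{PR}(\psi\circ F_i;\tau)>A\cdot\mathrm{OPT}(\rho)$ for all $i$ and all $\psi:\mathcal V\to[0,1]$.*

In particular, no convex surrogate is consistent for (P-PRL) under all kernels.

## 5 A reduction to standard agnostic learning

Let $\nu$ be the marginal law of the perturbed input $z$. A *base learner* for $\mathcal H$ takes samples from any labeled distribution with input marginal $\nu$. With any requested confidence, it returns a hard classifier, not necessarily in $\mathcal H$, whose ordinary 0-1 risk is within $\eta$ of the best in $\mathcal H$.

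We minimize $\mathcal S$ by playing the base learner against the dual of (3.1). Given $\varepsilon\in(0,1)$, set

$$\gamma=\tau-\rho,\qquad\eta=\Big\lceil\frac{15}{\varepsilon\gamma^2}\Big\rceil^{-1},\qquad\tilde\rho=\rho+\eta,\qquad\tilde\tau=\tau-\eta,$$

$$L=\frac1{\tilde\tau-\tilde\rho},\qquad T=\eta^{-2},\qquad M=\lceil\eta^{-2}\ln(1/\eta)\rceil.$$

A *bag* $B=(y,z_1,\dots,z_M)$ consists of the label and $M$ independent perturbations of one fresh example. Let $\ell_u(B)\in[0,1]^M$ be its vector of losses, and put $g_u(B)=(\ell_u(B),-\tilde\rho)$. Equip $\mathbb R^M\times\mathbb R$ with the inner product $\langle(\lambda,t),(\lambda',t')\rangle=\frac1M\sum_j\lambda_j\lambda_j'+tt'$. Let $\Pi$ be the projection onto

$$\mathcal K=\Big\{(\lambda,t):\ 0\le\lambda_j\le t\le L,\quad\tfrac1M\textstyle\sum_j\lambda_j-\tilde\rho\,t\le1\Big\}.$$

> **Algorithm 1: PRL from a base learner**
>
> 1. For $s=1,\dots,T$:
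>    - Define $v_s(B)=(\lambda^s,t^s)=\Pi\big(L\eta\sum_{r<s}g_{h_r}(B)\big)$.
>    - Obtain $h_s$ from the base learner at accuracy $\eta$. To supply one sample, draw a bag and output $z_1$. Label it $y$ with probability $\lambda^s_1/L$, and by a fair coin otherwise.
> 2. Set $\bar u=\frac1T\sum_sh_s$.
> 3. For $\theta\in\{0,\eta,2\eta,\dots,1\}$, set $u_\theta=\mathrm{clip}\big(\theta+(\tilde\tau/\tilde\rho)(\bar u-\theta)\big)$.
> 4. Draw fresh bags. Return the $u_\theta$ whose mean loss exceeds $\tilde\tau$ on the fewest of them.

Encoding weights as label noise is an idea from agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010). It keeps the input marginal equal to that of ordinary data augmentation.

**Theorem 5.1.** *Let $0<\rho<\tau<1/2$ and $\varepsilon,\xi\in(0,1)$. For every data distribution and perturbation kernel, Algorithm 1 returns, with probability at least $1-\xi$, a soft classifier with*

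$$\mathrm{PR}(\hat u;\tau)\le\alpha\cdot\mathrm{OPT}_{\mathcal H}(\rho)+\varepsilon.$$

*It makes $O(\varepsilon^{-2}\gamma^{-4})$ calls to the base learner. Its overhead per sample and its validation cost are polynomial in $1/\varepsilon$, $1/\gamma$ and $\ln(1/\xi)$, counting perturbation draws and hypothesis evaluations as operations. For accessible noise, the output can be made hard at polynomial cost.*

Thus every efficiently agnostically learnable class is efficiently PRL-learnable up to the factor $\alpha$. This factor is again optimal.

**Corollary 5.2.** *Fix rationals $0<\rho<\tau<1/2$ and $1\le A<\alpha$. There are accessible noise distributions and classes $\mathcal H$ that are agnostically learnable in polynomial time, for which no learner running in time $\mathrm{poly}(d,1/\varepsilon)$ guarantees risk $A\cdot\mathrm{OPT}_{\mathcal H}(\rho)+\varepsilon$ at level $\tau$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This includes improper learners with efficiently evaluable outputs.*

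## 6 Conclusion

For binary classification, the tractability of probabilistic robustness is governed by the identity (3.2). CVaR with a deductible attains this trade-off, and no polynomial-time method improves on it in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain. Our lower bounds for norm balls are sharp only at small tolerances, and we prove none for Gaussian noise. The optimal constants for multiclass classification and regression are open. Finally, (3.1) is a small change to the usual CVaR objective, and it would be useful to test it on deep networks.

## References

- Bao, H., Scott, C., and Sugiyama, M. Calibrated surrogate losses for adversarially robust classification. *COLT*, 2020.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Bungert, L., García Trillos, N., Jacobs, M., McKenzie, D., Nikolić, Đ., and Wang, Q. It begins with a boundary: A geometric view on probabilistically robust learning. arXiv:2305.18779, 2023.
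- Feige, U., Mansour, Y., and Schapire, R. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.
- Feldman, V. Distribution-specific agnostic boosting. *ICS*, 2010.
- Frank, N. and Niles-Weed, J. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023.
- Guruswami, V. and Lee, E. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018. ECCC TR14-043.
- Jiang, N. and Xie, W. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Operations Research*, 2022.
- Kalai, A. T. and Kanade, V. Potential-based agnostic boosting. *NeurIPS*, 2009.
- Lin, J.-H. and Vitter, J. S. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.
- Montasser, O., Hanneke, S., and Srebro, N. Reducing adversarially robust learning to non-robust PAC learning. *NeurIPS*, 2020.
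- Nemirovski, A. and Shapiro, A. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 2007.
- Raman, V., Subedi, U., and Tewari, A. On proper learnability between average- and worst-case robustness. *NeurIPS*, 2023.
- Raz, R. and Safra, S. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
- Robey, A., Chamon, L. F. O., Pappas, G. J., and Hassani, H. Probabilistically robust learning: Balancing average- and worst-case performance. *ICML*, 2022.
- Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- Shalev-Shwartz, S. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- Xie, W. and Ahmed, S. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 2020.

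## A Proofs concerning the convex objective

**Lemma A.1.** *The function $S$ is convex and satisfies $0\le S(\ell)\le\mathbb I[\mathbb E\ell>\rho]$. For every event $G$ of probability $p\ge\tau$,*

$$S(\ell)\ge\frac{\mathbb E[\ell\,\mathbb I_G]-\rho}{p-\rho}.\tag{A.1}$$

*Proof.* The objective in (3.1) is nonnegative and jointly convex in $(w,\ell)$, so $S$ is nonnegative and convex. Taking $w=1$ gives $S\le1$. If $\mathbb E\ell\le\rho$, taking $w=0$ gives $S=0$.

For any $w$, we have $\mathbb E[\ell-w]_+\ge\mathbb E[\ell\,\mathbb I_G]-wp$. Since $p-\rho\ge\tau-\rho$, the objective is at least

$$w+\frac{\mathbb E[\ell\,\mathbb I_G]-wp-\rho(1-w)}{p-\rho},$$

which equals the right side of (A.1). ∎

**Lemma A.2.** *If $\theta\in[0,1]$ and $\mathbb E\varphi_\theta(\ell)>\tau$, then $\theta<\alpha S(\ell)$.*

*Proof.* Let $G=\{\varphi_\theta(\ell)>0\}$. Its probability $p$ exceeds $\tau$ because $\varphi_\theta\le1$. On $G$ we have $\varphi_\theta(\ell)\le C\ell-(C-1)\theta$, so

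$$\tau<C\,\mathbb E[\ell\,\mathbb I_G]-(C-1)\theta p.$$

Dividing by $C$ gives $\mathbb E[\ell\,\mathbb I_G]-\rho>(1-\rho/\tau)\theta p$. By (A.1) and $p\le1$,

$$S(\ell)>\Big(1-\frac\rho\tau\Big)\frac{\theta p}{p-\rho}\ge\Big(1-\frac\rho\tau\Big)\frac{\theta}{1-\rho}=\frac\theta\alpha.\qquad∎$$

**Proof of Theorem 3.1.** Convexity and the second inequality follow from Lemma A.1. Since $1-\varphi_\theta(1-s)=\varphi_{1-\theta}(s)$, the loss of $\varphi_\theta\circ u$ is $\varphi_\theta(\ell_u)$ when $y=0$ and $\varphi_{1-\theta}(\ell_u)$ when $y=1$. By Lemma A.2, each example fails at level $\tau$ with probability at most $\alpha S(\ell_u)$ over $\theta$. Averaging over examples gives the first inequality. ∎

**Proof of Proposition 3.2.** Let $\chi(s)=\mathrm{clip}((2C-1)s-(C-1))$, so that $\chi(1-s)=1-\chi(s)$. We construct $\psi$ such that every distribution $\pi$ and every sublevel set $A$ satisfy

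$$1-\psi(\pi)(A)\le\chi\big(1-\pi(A)\big).\tag{A.2}$$

For classification, give class $y$ mass $\chi(\pi_y)$, and add any remaining mass to the first class. This is possible because $\sum_y\chi(\pi_y)\le1$. Indeed, each term is at most one, and if two or more terms are positive, their sum is at most $(2C-1)-2(C-1)=1$. Thus (A.2) holds.

For regression, let $w=1/\bar\alpha=(C-1)/(2C-1)$ and let $Q$ be the quantile function of $\pi$. Define $\psi(\pi)$ as the law of $Q(U)$, with $U$ uniform on $[w,1-w]$. The levels that $Q$ maps outside an interval $A$ form an initial and a final segment of $(0,1)$, with lengths $s_1+s_2=1-\pi(A)$. Their probability under $U$ is at most

$$\frac{[s_1-w]_++[s_2-w]_+}{1-2w}\le(2C-1)[s_1+s_2-w]_+.$$

It is also at most one, which proves (A.2).

Now suppose that $\mathbb E\chi(\ell)>\tau$. Then $G=\{\chi(\ell)>0\}$ has probability $p>\tau$, and $(2C-1)\mathbb E[\ell\,\mathbb I_G]>C\rho+(C-1)p$. Rearranging gives

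$$(2C-1)\big(\mathbb E[\ell\,\mathbb I_G]-\rho\big)>(C-1)(p-\rho),$$

so $S(\ell)>1/\bar\alpha$ by (A.1). Therefore

$$\mathbb I[\mathbb E\chi(\ell)>\tau]\le\bar\alpha S(\ell)\le\bar\alpha\,\mathbb I[\mathbb E\ell>\rho].$$

Apply this to $\ell=1-u_z(A_{y,t})$, use (A.2), and integrate over $t$ and $(x,y)$. The result follows because the quantile at any level $\sigma\in(0,1)$ equals $\int_0^\infty\mathbb I[\mathbb P(\mathcal L>t)>\sigma]\,dt$. Finally, $\bar\alpha\le2\alpha$ is equivalent to $\tau\le1/2$. ∎

## B Hardness proofs

### B.1 From hypergraphs to training sets

A set of vertices is *independent* if it contains no hyperedge. We use the following published result.

**Theorem B.1** (Guruswami and Lee, 2018). *For integers $Q,q\ge2$ and $\eta>0$, it is NP-hard to distinguish the following cases for a $Qq$-uniform hypergraph:*

- *some $q$-coloring has at least $Q-1$ vertices of every color in every hyperedge;*
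- *every independent set has at most an $\eta$ fraction of the vertices.*

**Lemma B.2.** *For $a\in(0,1)$ and $\eta>0$, there is $k\ge4$ such that it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph $(V,E)$ with $N$ vertices:*

- *Yes: some $I\subseteq V$ has $|I|\ge(a-\eta)N$ and $|I\cap e|\le ak$ for all $e\in E$.*
- *No: every independent set has size at most $\eta N$.*

*Proof.* Apply Theorem B.1 with $Q=q\ge\max\{2,1/a,2/\eta\}$ and $k=q^2$. In the first case, let $I$ be the union of the $j=\lfloor aq\rfloor-1$ largest color classes. Then $|I|\ge jN/q\ge(a-\eta)N$, and

$$|I\cap e|\le q^2-(q-j)(q-1)\le q(j+1)\le ak.\qquad∎$$

Let the noise be uniform on a set $\Delta$, and normalize volumes and integrals so that $\mathrm{vol}(\Delta)=1$. A *layout* assigns a point $x_v$ to each vertex and points $x_{e,1},\dots,x_{e,R}$ to each hyperedge. Its training set contains each $(x_v,1)$ once and each $(x_{e,r},0)$ exactly $N$ times. Write $\Delta_v=x_v+\Delta$ and $\Delta_{e,r}=x_{e,r}+\Delta$.

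**Lemma B.3.** *Suppose that a layout has the following properties.*

*(L1) The sets $\Delta_v\cap\Delta_{v'}$ for $v\ne v'$, and $\Delta_v\cap\Delta_{e,r}$ for $v\notin e$, are null.*

*(L2) There are sets $W_v\subseteq\Delta_v$ with $\mathrm{vol}(W_v)\ge1-\rho$ and $\mathrm{vol}(W_v\cap\Delta_{e,r})\le\rho/(ak)$.*

*(L3) If $v\in e$ and $(x_v,1)$ passes at level $\sigma$ under a soft classifier $u$, then*

$$\frac1R\sum_r\int_{\Delta_v\cap\Delta_{e,r}}u>\frac\sigma k.$$

*In the Yes case, the indicator of some union of the $W_v$ has at most $(1-a+\eta)N$ failures at level $\rho$. In the No case, every soft classifier has at least $(1-\eta)N$ failures at level $\sigma$.*

*Proof.* In the Yes case, take the indicator of $\bigcup_{v\in I}W_v$. All vertices of $I$ pass. By (L1) and (L2), each hyperedge example has local error at most $|I\cap e|\rho/(ak)\le\rho$.

In the No case, a failing hyperedge example already contributes $N$ failures, so assume that none fails. Suppose that all $k$ vertices of some $e$ pass. Then (L1) and (L3) show that the average local error of $x_{e,1},\dots,x_{e,R}$ exceeds $\sigma$, a contradiction. The passing vertices are therefore independent. ∎

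If $A<1/(1-a)$, we can choose $\eta$ with $A(1-a+\eta)<1-\eta$ and take $k$ from Lemma B.2. Any polynomial-time construction of a layout satisfying (L1)–(L3) then proves that $\mathrm{Gap}(\rho,\sigma,A)$ is NP-hard, with $c=(1-a+\eta)N/n$. We may assume that $N$ exceeds any fixed constant. Below, $b_i$ denotes a standard basis vector.

### B.2 Proof of Theorem 4.1(b) and Corollary 5.2

**Parameters.** By (3.2) and $\tau<1/2$, there is a rational $a$ with

$$\frac\rho{1-\rho}<a<\frac{\rho(1-\tau)}{\tau(1-\rho)},\qquad\frac1{1-a}>A.\tag{B.1}$$

Put $m=\rho/(a(1-\rho))$. Then $m<1$ and $m(1-\tau)>\tau$. Choose a rational $\sigma>\tau$ with $m(1-\sigma)>\sigma$. Let $\beta=m/k$, and choose positive integers $P,R$ such that

$$\beta P\in\mathbb Z,\qquad R^{-1/2}<\beta(1-\sigma)-\sigma/k.$$

All of these are constants.

**The perturbation set.** For every $k$-subset $e$ of $V$, fix disjoint sets $T_{e,v}\subseteq\{1,\dots,P-1\}$ of size $\beta P$, one for each $v\in e$. They fit because $k\beta P=mP$ is an integer below $P$. For $0\le t\le P-1$, define

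$$G_e(t)=\sum_{v\in e}\big|T_{e,v}\cap\{1,\dots,t\}\big|\,b_v\ \in\ \mathbb Z^V.$$

The increment $G_e(t)-G_e(t-1)$ is $b_v$ if $t\in T_{e,v}$, and is zero if $t$ lies in none of these sets.

Let $J=\binom Vk\times[R]$. For $\mathbf t\in\{0,\dots,P-1\}^J$, put $G(\mathbf t)=\sum_{(e,r)\in J}G_e(t_{e,r})$. In dimension $d=|J|+N$, define

$$\Delta=\bigcup_{\mathbf t}\Big(\big(\mathbf t,-G(\mathbf t)\big)+[0,1)^d\Big),\qquad x_v=(0,b_v),\qquad x_{e,r}=(b_{e,r},0).$$

The set $\Delta$ depends on $N$ but not on $E$. Its dimension is polynomial in $N$, and its uniform distribution is accessible.

**Overlaps.** The unit cell of $\Delta_v$ indexed by $\mathbf t$ has corner $(\mathbf t,b_v-G(\mathbf t))$. Distinct vertices therefore have disjoint sets $\Delta_v$. This cell belongs to $\Delta_{e,r}$ exactly when

$$t_{e,r}\ge1\quad\text{and}\quad b_v-G(\mathbf t)=-G(\mathbf t-b_{e,r}),$$

that is, exactly when $v\in e$ and $t_{e,r}\in T_{e,v}$. This proves (L1). It also shows that, for $v\in e$ and $z$ uniform on $\Delta_v$, the $R$ events $\{z\in\Delta_{e,r}\}$ are independent and each has probability $\beta$.

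For (L2), let $W_v$ consist of the points of $\Delta_v$ whose first coordinate has fractional part below $1-\rho$. Then $\mathrm{vol}(W_v)=1-\rho$, and $\mathrm{vol}(W_v\cap\Delta_{e,r})\le(1-\rho)\beta=\rho/(ak)$.

For (L3), let $F=\frac1R\sum_r\mathbb I_{\Delta_{e,r}}$. By independence, $\|F-\beta\|_{L^2(\Delta_v)}\le R^{-1/2}$. If $v$ passes at level $\sigma$, the Cauchy–Schwarz inequality gives

$$\int_{\Delta_v}Fu\ \ge\ \beta(1-\sigma)-R^{-1/2}\ >\ \frac\sigma k.$$

Hence $\mathrm{Gap}(\rho,\sigma,A)$ is NP-hard.

**Consequences for algorithms.** Given an efficiently evaluable classifier $u$, estimate every local error to within less than $(\sigma-\tau)/2$ by sampling. With high probability, the fraction of estimates above $(\sigma+\tau)/2$ lies between $\mathrm{PR}(u;\sigma)$ and $\mathrm{PR}(u;\tau)$. Comparing this fraction with $Ac$ turns an algorithm of ratio $A$ into a randomized decision procedure for the gap problem. This proves Theorem 4.1(b).

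For Corollary 5.2, apply the construction with some $A'\in(A,\alpha)$. Let $\mathcal H$ consist of the indicators of unions of the $W_v$. This class has $2^N$ members, and a majority vote within each $W_v$ minimizes empirical error. It is therefore agnostically learnable in polynomial time. In the Yes case, $\mathrm{OPT}_{\mathcal H}(\rho)\le c$. A learner run on samples from the training set with $\varepsilon=(A'-A)/n$ would then achieve risk at most $A'c$, and would decide the gap problem as above. ∎

### B.3 Proof of Theorem 4.2

Choose rationals $a$ and $C'$ with $1/(1-a)>A$ and $C<C'<1/a$. Put $\sigma=C'\rho$. Once $k$ is fixed, choose $\zeta\in(0,1)$ and $R=2^s$ such that

$$\frac{1-\zeta}a>C'\Big(1+\frac kR\Big).$$

It suffices to find a layout satisfying (L1) and the following condition.

*(L4) For $v\in e$, the $R$ sets $\Delta_v\cap\Delta_{e,r}$ are disjoint up to null sets, and their volumes lie between $(1-\zeta)\rho/(ak)$ and $\rho/(ak)$.*

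Indeed, $W_v=\Delta_v$ then gives (L2). By disjointness, the left side of (L3) is at least $(1-\zeta)\rho/(ak)-\sigma/R$, which exceeds $\sigma/k$.

**(a) The $\ell_\infty$ ball.** Let $\Delta$ be the centered cube of side one in $\mathbb R^V\times\mathbb R^s\times\mathbb R$. Cubes centered at $x$ and $x'$ overlap in volume $\prod_i[1-|x_i-x_i'|]_+$. Index the copies by $r\in\{-1,1\}^s$, and set

$$x_v=(b_v,0,0),\qquad x_{e,r}=\Big(\tfrac12\sum_{v\in e}b_v,\ \tfrac r2,\ 1-\kappa\Big),\qquad\kappa=\frac{2^{k+s}\rho}{ak}.$$

For all sufficiently small $\rho$ we have $\kappa\le1$. Coordinate $v$ gives (L1). For $v\in e$, the overlap is $2^{-k-s}\kappa=\rho/(ak)$. Distinct copies differ by one in some coordinate, so (L4) holds.

**(b) The $\ell_2$ ball.** Let $D$ be the least perfect square above $32k^2\ln(2N)$. Choose unit vectors $p_v\in\{\pm D^{-1/2}\}^D$ with $|\langle p_v,p_{v'}\rangle|\le1/(4k)$ for $v\ne v'$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2e^{-D/(32k^2)}<1/N$ of the candidates. A greedy search through the $2^D=N^{O(1)}$ candidates therefore succeeds.

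For a hyperedge $e$, the Gram matrix $\Gamma$ of $(p_v)_{v\in e}$ satisfies $\|\Gamma-\mathrm{Id}\|_{\infty\to\infty}\le1/4$. Thus $\omega=\Gamma^{-1}\mathbf 1/k$ has $\|\omega\|_\infty\le4/(3k)$. The vector $c_e=\sum_{v\in e}\omega_vp_v$ satisfies

$$\langle c_e,p_v\rangle=\frac1k\ \ (v\in e),\qquad|\langle c_e,p_v\rangle|\le\frac1{3k}\ \ (v\notin e),\qquad\|c_e\|^2\le\frac4{3k}.$$

Let $\Delta$ be the unit ball in dimension $d=D+R$, and set

$$x_v=\big(\tfrac32p_v,0\big),\qquad x_{e,r}=(c_e,t_eb_r),\qquad t_e=\sqrt{\tfrac74+\tfrac2k-\|c_e\|^2}\ \ge\ \sqrt{\tfrac74}.$$

Since $k\ge4$, we have $\|x_v-x_{v'}\|^2\ge\frac92\cdot\frac{15}{16}>4$. Moreover,

$$\|x_v-x_{e,r}\|^2=4+\tfrac2k-3\langle c_e,p_v\rangle.$$

This equals $4-1/k$ for $v\in e$ and is at least $4+1/k$ otherwise. Hence (L1) holds, and all overlaps with $v\in e$ have a common volume $\beta$.

Each such overlap lies within distance $1/(2\sqrt k)\le1/4$ of the midpoint of the two centers. For fixed $v$ and $e$, midpoints of different copies are at distance $t_e/\sqrt2>0.9$, so the overlaps are disjoint. Each overlap also contains the ball of radius $1-\sqrt{1-1/(4k)}\ge1/(8k)$ about its midpoint. Therefore $(8k)^{-d}\le\beta\le4^{-d}$, and $\beta=N^{-\Theta(1)}$.

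The number $\beta$ is twice the relative volume of a spherical cap. One-dimensional numerical integration computes it to any inverse-polynomial accuracy. We can thus find a rational $\rho=N^{-\Theta(1)}$ with

$$1-\tfrac23\zeta\ \le\ \frac{ak\beta}\rho\ \le\ 1-\tfrac13\zeta.$$

Finally, round each $t_e$ to a rational. Moving a unit ball by distance $t$ changes an overlap by at most $(1+t)^d-1$, and all the separations above have constant slack. Sufficiently small inverse-polynomial rounding errors therefore preserve (L1) and (L4). ∎

### B.4 Proof of Theorem 4.3

Let $(V,E)$ be a family of nonempty sets, with $N=|V|$. We construct a training set whose least number of failures equals the size of a minimum hitting set. Hitting set is equivalent to set cover, which is NP-hard to approximate within some constant multiple of the logarithm of the instance size (Raz and Safra, 1997).

Work in $\mathbb R^{V\cup E}$. After a translation, the neighborhood of $x$ is $x+[0,1]^d$. Put

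$$c=\min\{\rho,1-2\rho\},\qquad\beta_e=c^2(1-c)^{|e|-1},\qquad g_e=2\rho-(|e|-1)\beta_e.$$

Since $|e|c(1-c)^{|e|-1}\le1$, we have $\rho\le g_e\le2\rho$. Use the following examples.

| Cube | Position | Label | Copies |
|---|---|---|---|
| $Q_v$ | $b_v$ | 1 | $1$ |
| $Q_v'$ | $(2-2\rho)b_v$ | 0 | $N+1$ |
| $Q_e$ | $c\sum_{v\in e}b_v+(1-c)b_e$ | 0 | $N+1$ |
| $Q_e'$ | $c\sum_{v\in e}b_v+(2-c-g_e)b_e$ | 1 | $N+1$ |

We ignore null sets. The cube $Q_e'$ lies in $\{z_e\ge1\}$, so it meets only $Q_e$. The cube $Q_v$ lies in $\{z_v\ge1\}$, so it meets only $Q_v'$ and the cubes $Q_e$ with $v\in e$. In particular, the label-1 cubes are pairwise disjoint. The overlaps have volumes

$$\mathrm{vol}(Q_v\cap Q_v')=2\rho,\qquad\mathrm{vol}(Q_e\cap Q_e')=g_e,\qquad\mathrm{vol}(Q_v\cap Q_e)=\beta_e\quad(v\in e).$$

Also, $Q_e$ and $Q_v'$ are disjoint because $1+c\le2-2\rho$.

Given a hitting set with complement $I$, predict $1$ exactly on the following regions:

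- each $Q_v$ with $v\in I$, minus a subset of $Q_v\cap Q_v'$ of volume $\rho$;
- each $Q_e'$, minus a subset of $Q_e\cap Q_e'$ of volume $\rho$.

All primed examples and all vertices of $I$ pass. The local error of $Q_e$ is at most $g_e-\rho+(|e|-1)\beta_e=\rho$. Thus only the vertices of the hitting set fail.

Conversely, let a soft classifier $u$ have at most $N$ failures. Every repeated example then passes. Since $Q_v'$ passes, $\int_{Q_v\cap Q_v'}(1-u)\ge\rho$. If $v$ also passes, this forces $u=1$ almost everywhere on $Q_v\setminus Q_v'$. Since $Q_e'$ passes, $\int_{Q_e\cap Q_e'}u\ge g_e-\rho$. If every vertex of $e$ passed, the local error of $Q_e$ would be at least

$$g_e-\rho+|e|\beta_e=\rho+\beta_e>\rho.$$

The failing vertices therefore form a hitting set. ∎

### B.5 Proof of Proposition 4.4

Choose $a=j/k$ as in (B.1), with integers $j,k$, and put $m=\rho/(a(1-\rho))$. The perturbed inputs are $\{*\}\cup([k]\times\{0,1\})$. Let $\nu_v$ put mass $1-\rho$ on $(v,1)$ and mass $\rho$ on $(v,0)$.

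For each $v\in[k]$, include a label-1 example of mass $1/(2k)$ with perturbation law $\nu_v$. Also include a label-0 example of mass $1/2$. It is sent to $*$ with probability $1-m$, and otherwise follows $\frac1k\sum_v\nu_v$.

Predicting $1$ exactly on $(1,1),\dots,(j,1)$ gives the label-0 example local error $am(1-\rho)=\rho$, and $j$ of the label-1 examples pass. Hence $\mathrm{OPT}(\rho)\le(1-a)/2$.

Every convex surrogate is invariant under permutations of $[k]$. Averaging a score function over these permutations does not increase its value, so there is a minimizing sequence of invariant score functions. After any map $\psi$, all label-1 examples have the same local error. Either they all fail at level $\tau$, or the label-0 example has local error at least $m(1-\tau)>\tau$. In both cases, the risk is at least $1/2>A(1-a)/2$. ∎

## C Proofs concerning the algorithm

### C.1 The guarantee of Theorem 5.1

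Let $\tilde S$ and $\tilde\alpha$ denote $S$ and $\alpha$ at levels $(\tilde\rho,\tilde\tau)$, with expectations taken uniformly over a bag. Let $\mathrm{PR}_M(u;\sigma)$ be the probability that the mean loss of $u$ on a fresh bag exceeds $\sigma$. Since $e^{-2M\eta^2}\le\eta$, Hoeffding's inequality gives, for every fixed $u$,

$$\mathrm{PR}_M(u;\tilde\rho)\le\mathrm{PR}(u;\rho)+\eta,\qquad\mathrm{PR}(u;\tau)\le\mathrm{PR}_M(u;\tilde\tau)+\eta.\tag{C.1}$$

**Duality.** On a bag, $\tilde S(\ell)$ is the minimum of $w+Lq$ over $w,q,r_1,\dots,r_M\ge0$, subject to

$$r_j\ge\ell_j-w,\qquad q\ge\tfrac1M\textstyle\sum_jr_j-\tilde\rho(1-w).$$

Assign the multipliers $\lambda_j/M$ and $t$ to these constraints. The dual feasible set is $\mathcal K$, so linear programming duality gives

$$\tilde S(\ell_u(B))=\max_{v\in\mathcal K}\langle v,g_u(B)\rangle.\tag{C.2}$$

**Regret.** We use the standard bound for lazily projected online gradient ascent (Shalev-Shwartz, 2012). Suppose that a closed convex set has squared norms at most $R^2$, the gain vectors have squared norms at most $G^2$, and the step size is $\kappa$. Then the regret over any sequence of $T$ gains is at most $R^2/(2\kappa)+\kappa TG^2$.

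Here $R^2=2L^2$, $G^2=2$ and $\kappa=L\eta$. Since $g_{\bar u}$ is the average of the $g_{h_s}$, every bag satisfies

$$\tilde S(\ell_{\bar u}(B))\le\frac1T\sum_s\langle v_s(B),g_{h_s}(B)\rangle+3L\eta.\tag{C.3}$$

**The base learner.** The samples in round $s$ have input marginal $\nu$. The perturbations in a bag are exchangeable, and $\Pi$ commutes with their permutations. The 0-1 risk of a hard classifier $h$ in that round is therefore

$$\tfrac1L\,\mathbb E_B\langle v_s(B),g_h(B)\rangle+\text{a term independent of }h.$$

Run each call with failure probability $\xi/(2T)$, and suppose that all calls succeed. By (C.2), Lemma A.1 and (C.1), every $h\in\mathcal H$ satisfies

$$\mathbb E\langle v_s,g_{h_s}\rangle\le\mathbb E\langle v_s,g_h\rangle+L\eta\le\mathbb E\tilde S(\ell_h)+L\eta\le\mathrm{PR}(h;\rho)+\eta+L\eta.$$

Together with (C.3), this gives

$$\mathbb E\tilde S(\ell_{\bar u})\le\mathrm{OPT}_{\mathcal H}(\rho)+\eta+4L\eta.$$

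**Rounding.** By Lemma A.2, applied to $\theta$ or $1-\theta$ according to the label, each bag fails at level $\tilde\tau$ for at most a fraction $\tilde\alpha\tilde S(\ell_{\bar u}(B))+\eta$ of the pivots. Some pivot therefore has $\mathrm{PR}_M(u_\theta;\tilde\tau)\le\tilde\alpha\,\mathbb E\tilde S(\ell_{\bar u})+\eta$.

With $O(\eta^{-2}\ln(1/(\eta\xi)))$ fresh bags, Step 4 finds a pivot within $2\eta$ of the best with probability at least $1-\xi/2$. By (C.1),

$$\mathrm{PR}(\hat u;\tau)\le\tilde\alpha\big(\mathrm{OPT}_{\mathcal H}(\rho)+\eta+4L\eta\big)+4\eta.$$

Now $L\le2/\gamma$, $\tilde\alpha\le L/2\le1/\gamma$ and $\alpha\le1/(2\gamma)$. Moreover,

$$\tilde\alpha\le\frac{\tau(1-\rho)}{\gamma-2\eta}=\alpha(1+2\eta L)\le\alpha+\frac{2\eta}{\gamma^2}.$$

The excess over $\alpha\,\mathrm{OPT}_{\mathcal H}(\rho)$ is thus at most $(2+1+8+4)\eta/\gamma^2\le\varepsilon$.

Producing one sample requires one example, $M$ perturbations, at most $MT$ hypothesis evaluations, and one convex quadratic program in $M+1$ variables. This gives the stated overhead. ∎

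### C.2 Making the output hard

Let $u$ be a soft classifier, let the noise be accessible, and put $\eta_0=\varepsilon\gamma^2/4$. Partition $\mathbb R^d$ into grid cubes indexed by $\mathbf j\in\mathbb Z^d$, each of $\mu_x$-mass at most $\eta_0^3\xi$ for every $x$. By the density bound, the side length needs only polynomially many bits.

Draw $(a_0,\mathbf a)$ uniformly from $[0,1]^{1+d}$, and set $U_{\mathbf j}=(a_0+\langle\mathbf a,\mathbf j\rangle)\bmod1$. These variables are uniform and pairwise independent. On cube $\mathbf j$, define $h(z)=\mathbb I[U_{\mathbf j}<u(z)]$.

For a fixed example, the local error of $h$ is a sum of pairwise independent contributions from the cubes. Its mean is the local error of $u$. Its variance is at most the sum of the squared cube masses, which is at most $\eta_0^3\xi$. By Chebyshev's inequality, it exceeds its mean by more than $\eta_0$ with probability at most $\eta_0\xi$. Markov's inequality then shows that, with probability at least $1-\xi$,

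$$\mathrm{PR}(h;\tau)\le\mathrm{PR}(u;\tau-\eta_0)+\eta_0.$$

Apply this to the output of Algorithm 1 at level $\tau-\eta_0$ and accuracy $\varepsilon/2$. Since $\alpha(\rho,\tau-\eta_0)\le\alpha+\eta_0/\gamma^2$, the total additive error is at most $\varepsilon/4+\varepsilon/2+\eta_0\le\varepsilon$. Halving both failure probabilities completes the proof of Theorem 5.1. ∎

### C.3 Proof of Theorem 4.1(a)

Let $(x_i,y_i)_{i\le n}$ be the training set, and let $f$ be the noise density. We implement each round of Algorithm 1 directly for the class of all hard classifiers. Put $\Lambda_i(z)=\mathbb E[\lambda_1^s\mid i,\ z_1=z]/L\in[0,1]$. Up to a constant, the risk in round $s$ is

$$\frac1n\sum_i\int f(z-x_i)\,\Lambda_i(z)\,\mathbb I[h(z)\ne y_i]\,dz.\tag{C.4}$$

The weight $\Lambda_i(z)$ depends on $z$ only through the number of $r<s$ with $h_r(z)\ne y_i$. All the weights are therefore described by a table of $ns$ numbers. Estimate each entry to within $\eta/2$ by fixing this count and sampling the other $M-1$ perturbations. By Hoeffding's inequality, polynomially many draws suffice for all entries at the required confidence.

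Using the estimates $\hat\Lambda_i$, define

$$h_s(z)=\mathbb I\Big[\sum_i(2y_i-1)\,f(z-x_i)\,\hat\Lambda_i(z)>0\Big].$$

This classifier minimizes the estimated version of (C.4) pointwise. The estimated and true objectives differ by at most $\eta/2$ for every $h$, so $h_s$ is within $\eta$ of optimal. At any $z$, the values $h_1(z),\dots,h_T(z)$ can be computed successively in polynomial time.

Theorem 5.1 now gives a hard classifier with $\mathrm{PR}(h;\tau)\le\alpha\,\mathrm{OPT}(\rho)+\varepsilon$ in time $\mathrm{poly}(n,d,1/\gamma,1/\varepsilon)$. Let $q$ be the denominator of the fixed rational $\alpha$, and take $\varepsilon=1/(2qn)$. Both risks are multiples of $1/n$, so $qn\big(\mathrm{PR}(h;\tau)-\alpha\,\mathrm{OPT}(\rho)\big)$ is an integer. It is at most $1/2$, and hence at most zero. ∎
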